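# The Worst-Case Strength of Multi-Row Formulations for Probabilistic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many rows of a joint probabilistic constraint must be convexified together to approximate its convex hull. Suppose that the right-hand side is nonnegative and that at most $k$ equally likely scenarios may be violated. Convexifying every set of $r$ rows approximates the hull within a factor $1+O(\sqrt{k/r}+k/r)$, whatever the numbers of rows and scenarios. This rate is tight for $r\le k^2/200$. The smaller projected formulation of Vielma, Ahmed and Nemhauser instead has a threshold at $r=k$: its worst-case factor is at least $k+1-r$ for $r\le k$, and is $O(r/(r-k))$ for $r>k$.

*Keywords:* Probabilistic Constraints, Disjunctive Formulations, Relaxation Hierarchies, Sparse Cutting Planes

## 1. Introduction

This paper studies the Linear Programming (LP) relaxations of multi-row formulations for probabilistic constraints. Write $[n]:=\{1,\dots,n\}$. Given equally likely scenarios $\xi^1,\dots,\xi^S\in\mathbb R^d_+$, not necessarily distinct, and an integer $1\le k<S$, let $Q$ be the set of $x\in\mathbb R^d$ that satisfy $x\ge \xi^s$ for all but at most $k$ scenarios. A risk level $\delta$ corresponds to $k=\lfloor\delta S\rfloor$. For a set of rows $D\subset[d]$ let

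$$Q^D:=\Big\{(x_D,z)\in\mathbb R^D\times\{0,1\}^S:\ \sum_{s}z_s\le k,\quad x_D\ge(1-z_s)\xi^s_D\ \ \forall s\in[S]\Big\}.$$

Then $Q$ is the projection of $Q^{[d]}$ onto $x$.

Vielma, Ahmed and Nemhauser [16] associate two formulations with each family $\mathcal D$ of sets covering $[d]$. By their Proposition 5, the LP relaxation of the *extended* formulation projects onto

$$E(\mathcal D):=\{(x,z):(x_D,z)\in\operatorname{conv}(Q^D)\ \ \forall D\in\mathcal D\}.$$

Their *projected* formulation is smaller and gives a weaker relaxation $P(\mathcal D)$, recalled in Section 2. We write $E_r$ and $P_r$ when $\mathcal D$ consists of all sets of at most $r$ rows. Thus $E_r$ is the closure under all valid inequalities for $Q^{[d]}$ that involve at most $r$ of the $x$ variables.

Following Goemans [7], the *gap* of a relaxation is the least $\alpha\ge1$ such that $\alpha x\in\operatorname{conv}(Q)$ for each of its points $(x,z)$. This is the worst ratio between the minimum over $Q$ and the LP bound, taken over nonnegative linear objectives in $x$. Let $\Gamma_E(k,r)$ and $\Gamma_P(k,r)$ be the suprema of the gaps of $E_r$ and $P_r$ over all $d$, $S$ and scenarios.

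One-row inequalities and formulations were developed in [11, 12], and inequalities combining several rows in [10, 11, 17]. The bound $k+1$ holds already for the Big-M formulation [1], and one-row convexification can be nearly as weak as strengthened Big-M [15, Section 5.4.1]. The experiments in [16] show gains from a second row and small losses from projection. We know of no earlier rate of convergence in $r$. The general bounds for sparse cuts in [5, 6] depend on the dimension or on the sparsity pattern of the instance.

Our question is also related to sparsification. Sums of seminorms and coverage functions on $S$ coordinates have sparsifiers with $S/\varepsilon^2$ terms, up to logarithmic factors [8, 9]. Reis and Rothvoss [13] recently removed the logarithm for $\ell_1$ norms by a volume argument. Here we need bounds that do not depend on $S$ and that remain useful when $r$ is far below $k$.

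The main result is that $\Gamma_E(k,r)\le 42+80k/r$ for all $k$ and $r$, and that $\Gamma_E(k,r)\le(1-\sqrt{2k/r})^{-1}$ for $r>2k$. Together with matching instances this gives

$$\Gamma_E(k,r)=1+\Theta\Big(\sqrt{k/r}+k/r\Big)\qquad\text{for }1\le r\le k^2/200 .$$

We also show that two features of $E_r$ are essential.

- **Extension.** For the projected formulation, $\Gamma_P(k,r)\ge k+1-r$ when $r\le k$, while $\Gamma_P(k,r)\le 83r/(r-k)$ when $r>k$. At $r=\lceil k/2\rceil$, projection therefore turns a bounded gap into a gap of order $k$.
- **Overlap.** For all $k$ and $r$ there is an instance on which every partition into sets of at most $r$ rows leaves a gap of at least $k/4$, although $d-1$ overlapping pairs give the convex hull. Whether overlaps give a theoretical advantage was raised in [16, Section 4].

Section 2 proves the upper bounds and Section 3 constructs the instances.

## 2. Multi-Row Relaxations

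For $g\in\mathbb R^D$ let $v_D(g):=\{s:g\not\ge\xi^s_D\}$. Let $\tilde G_D$ be the union over $l=0,\dots,k$ of the sets of minimal points of $\{g:|v_D(g)|\le l\}$. The set $P(\mathcal D)$ consists of all $(x,z)$ with $z\in[0,1]^S$ and $\sum_sz_s\le k$ such that each $D\in\mathcal D$ has a probability vector $\pi$ on $\tilde G_D$ with

$$x_D\ge\sum_g\pi_g\,g,\qquad z_s\ge\sum_{g:\,s\in v_D(g)}\pi_g\quad\forall s\in[S].$$

Both relaxations can be described by random sets of satisfied scenarios. Put

$$u:=\mathbf 1-z,\qquad \mathcal T:=\{T\subset[S]:|T|\ge S-k\},\qquad h_j(T):=\max_{s\in T}\xi^s_j,$$

with $h_j(\emptyset):=0$. The *marginals* of a distribution $\mu$ on sets are the numbers $\mu(s\in T)$. We say that $\mu$ *fits $x$ on $D$* if $\mathbb E_\mu h_j\le x_j$ for all $j\in D$.

**Proposition 1.** *Let $z\in[0,1]^S$ satisfy $\sum_sz_s\le k$. Then $(x,z)\in E(\mathcal D)$ if and only if, for each $D\in\mathcal D$, some distribution on $\mathcal T$ with marginals equal to $u$ fits $x$ on $D$. The same holds for $P(\mathcal D)$ with marginals at least $u$.*

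*Proof.* The first claim holds because $Q^D$ consists of the points $(x_D,\mathbf 1-\mathbf 1_T)$ with $T\in\mathcal T$ and $x_j\ge h_j(T)$ for $j\in D$.

For the second claim, a point $g\in\tilde G_D$ gives $T=[S]\setminus v_D(g)\in\mathcal T$ with $h_j(T)\le g_j$. Conversely, $T\in\mathcal T$ gives $g=(h_j(T))_{j\in D}$ with $v_D(g)\cap T=\emptyset$. Lowering any coordinate of $g$ violates a scenario of $T$, so $g\in\tilde G_D$. These maps carry distributions of either kind to the other. □

In particular, both relaxations satisfy

$$u_s\,\xi^s\le x\qquad\forall s\in[S].\tag{1}$$

Our task is to replace the distributions for the separate sets $D$ by one distribution that fits $\alpha x$ on all rows.

### 2.1. A Weighted Volume

We select rows greedily against a potential, in the manner of [3]. The potential is a volume, an idea that we take from [13].

Let $N\subset[S]$, let $\mathcal F$ be a nonempty family of subsets of $N$, and let $w(y)=\prod_{s\in N}w_s(y_s)$ be a nonnegative measurable weight on $\mathbb R^N$. Write $y(T):=\sum_{s\in T}y_s$. For $f:\mathcal F\to\mathbb R$ define

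$$\lambda_f(y):=\min_{T\in\mathcal F}\{f(T)-y(T)\},\qquad V(f):=\int_{\mathbb R^N}e^{\lambda_f(y)}w(y)\,dy .$$

Assume that $0<V(0)<\infty$, so that the same is true for every $f$. Let $\operatorname{vol}$ be the measure $e^\lambda w(y)\,dy\,d\lambda$. Then $V(f)=\operatorname{vol}\Omega(f)$, where

$$\Omega(f):=\{(y,\lambda):\lambda+y(T)\le f(T)\ \ \forall T\in\mathcal F\}.$$

We identify each $T$ with its inequality in this system.

Let $C_T$ be the set of $y$ for which $T$ is the unique minimizer in $\lambda_f(y)$. Ties occur only on finitely many hyperplanes. Hence

$$\nu_f(T):=\frac1{V(f)}\int_{C_T}e^{\lambda_f(y)}w(y)\,dy$$

is a distribution on $\mathcal F$. For $b\in\mathbb R^N$ let $f+b$ denote the function $T\mapsto f(T)+b(T)$. Dominated convergence gives

$$\frac{\partial}{\partial b_s}\ln V(f+b)=\nu_{f+b}(s\in T).\tag{2}$$

Now fix a row $j$. Order $N$ by nonincreasing $\xi^s_j$, breaking ties arbitrarily. Let $s(T)$ be the first element of a nonempty set $T$, so that $h_j(T)=\xi_j^{s(T)}$. For an interval $A$ consider the prism

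$$\Pi(T,A):=\{(y+a\,e_{s(T)},\ f(T)-y(T)):y\in C_T,\ a\in A\}.$$

Its parametrization by $(y,a)$ is affine with determinant one. Therefore

$$\operatorname{vol}\Pi(T,A)=\int_{C_T}\int_A e^{\lambda_f(y)}\,w(y+a\,e_{s(T)})\,da\,dy.\tag{3}$$

The first growth estimate is a weighted version of the classical first-order lower bound on the volume of a Minkowski sum.

**Proposition 2.** *Let $\beta\ge0$. Suppose that each $s\in N$ has a number $\rho_s\ge0$ with $\rho_s\xi^s_j\le\beta$ and $w_s(y+a)\ge e^{-\rho_sa}w_s(y)$ for all $y\in\mathbb R$ and $a\ge0$. Then, for $t\ge0$,*

$$V(f+th_j)\ge V(f)\big(1+te^{-\beta t}\,\mathbb E_{\nu_f}h_j\big).$$

*Proof.* Take a point of $\Pi(T,(0,th_j(T)))$ with parameter $a$. It violates $T$ by exactly $a$ and every other inequality by less than $a$. These prisms are therefore disjoint from each other and from $\Omega(f)$.

Any violated set $T'$ contains $s(T)$, so $th_j(T')\ge th_j(T)>a$. Hence the prisms lie in $\Omega(f+th_j)$, as does $\Omega(f)$. By (3), the prism of $T$ has volume at least $te^{-\beta t}h_j(T)\nu_f(T)V(f)$. Summing over nonempty $T$ proves the claim. □

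A row violated by a large factor $\alpha$ gains only about $\ln\alpha$ through Proposition 2, which would give a gap exponential in $k/r$. The next estimate gains a constant times $\alpha$ by moving several coordinates at once. Its decoding step resembles the activity decompositions of matroid theory [4].

**Proposition 3.** *Let $\beta\ge 0$ and $L\subset N$. Suppose that each $s\in L$ has a number $\rho_s\ge0$ with $\rho_s\xi^s_j\le\beta$ and $w_s(y+a)\ge e^{-\rho_s|a|}w_s(y)$ for all $y,a\in\mathbb R$. Let $t>0$, and let $M\ge q\ge1$ be integers with*

$$te^{-\beta t}\sum_{T\ne\emptyset:\ s(T)\in L}\nu_f(T)\,h_j(T)\ge M .$$

*Then $V(f+qth_j)\ge e^{-q\beta t}\binom Mq V(f)$.*

*Proof.* For $\omega\in\Omega(f)$ let $I(\omega)$ be the set of $s\in L$ such that some $T$ with $s(T)=s$ has slack less than $t\xi^s_j$ at $\omega$.

Fix $s\in L$ and consider the prisms $\Pi(T,(-t\xi^s_j,0))$ with $s(T)=s$. They lie in $\{\omega\in\Omega(f):s\in I(\omega)\}$. They are disjoint, because on the prism of $T$ the set $T$ has strictly the least slack among the sets containing $s$. Applying (3) and summing over $s$ gives

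$$\int_{\Omega(f)}|I(\omega)|\,d\operatorname{vol}\ge M\,V(f).\tag{4}$$

For $J\subset L$ with $|J|=q$, let $\Omega_J$ be the translate of $\{\omega\in\Omega(f):J\subset I(\omega)\}$ by $\sum_{s\in J}t\xi^s_je_s$ in the $y$ coordinates. The translation increases $y(T)$ by at most $qth_j(T)$, so $\Omega_J\subset\Omega(f+qth_j)$. It multiplies volume by at least $e^{-q\beta t}$.

We claim that a point $\omega'\in\Omega_J$ determines $J$. Let $\omega$ be its preimage and let $s^*$ be the last element of $J$. Every inequality $T$ of $\Omega(f)$ violated by $\omega'$ meets $J$, so $s(T)$ comes no later than $s^*$. Since $s^*\in I(\omega)$, some $T$ with $s(T)=s^*$ is violated by $\omega'$. Thus $s^*$ is the last of the elements $s(T)$ over all violated $T$, which depends only on $\omega'$. Subtracting $t\xi_j^{s^*}e_{s^*}$ and repeating the argument recovers $J$.

The sets $\Omega_J$ are therefore disjoint, and

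$$V(f+qth_j)\ge e^{-q\beta t}\int_{\Omega(f)}\binom{|I(\omega)|}{q}\,d\operatorname{vol}.$$

The piecewise linear interpolation of $n\mapsto\binom nq$ is convex and nondecreasing. Jensen's inequality and (4) finish the proof. □

Let $B=\prod_{s\in N}[\ell_s,\bar u_s]\subset[0,1]^N$ be a box. Call $x\in\mathbb R^d_+$ *$r$-consistent* if, for every $D$ with $|D|\le r$, some distribution on $\mathcal F$ with marginals in $B$ fits $x$ on $D$. Call $x$ *consistent* if this holds for $D=[d]$. With $y_s^+:=\max\{y_s,0\}$, put

$$W_0:=\int e^{-\sum_sy_s^+}w(y)\,dy,\qquad W(p):=\int e^{-p\cdot y}w(y)\,dy .$$

**Proposition 4.** *Let $x$ be $r$-consistent. Suppose that $0<W_0<\infty$ and that $W(p)\le e^KW_0$ for all $p\in B$. Let $\gamma>K/r$. Suppose that whenever $f$ and $j$ satisfy $\mathbb E_{\nu_f}h_j>\alpha x_j$, there is $t\ge0$ with*

$$\ln V(f+th_j)-\ln V(f)-tx_j\ge\gamma.\tag{5}$$

*Then $\alpha x$ is consistent.*

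*Proof.* Fix $\varepsilon>0$. For $c\in\mathbb R^d_+$ and $b\in\mathbb R^N$ let $f_c:=\sum_jc_jh_j$ and

$$\Phi(c,b):=\ln V(f_c+b)-c\cdot x-\max_{p\in B}p\cdot b-\varepsilon\|b\|_1 .$$

Suppose that $c$ has at most $r$ nonzero entries. Take a distribution with marginals $p\in B$ that fits $x$ on the support of $c$. A minimum is at most an average, so $\lambda_{f_c+b}(y)\le c\cdot x+p\cdot b-p\cdot y$. Hence

$$\Phi(c,b)\le\ln W_0+K-\varepsilon\|b\|_1.\tag{6}$$

Also $\lambda_0(y)\ge-\sum_sy_s^+$, so $\Phi(0,0)\ge\ln W_0$. These two estimates show in particular that $0<V(0)<\infty$.

Start with $c=0$ and repeat the following step. Choose $b$ maximizing $\Phi(c,\cdot)$, which is possible by (6) and continuity. Put $\nu:=\nu_{f_c+b}$. By (2) and the optimality of $b$,

$$\ell_s-\varepsilon\le\nu(s\in T)\le\bar u_s+\varepsilon\qquad\forall s\in N.$$

If $\nu$ fits $\alpha x$ on $[d]$, stop. Otherwise (5) allows us to raise one entry of $c$ so that $\Phi$ increases by at least $\gamma$.

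After $r$ increases, $c$ would have at most $r$ nonzero entries and $\Phi$ would exceed $\ln W_0+K$. This contradicts (6), so the procedure stops. Finally, let $\varepsilon\to0$ and take a limit point of the resulting distributions. □

### 2.2. Strength of the Extended Formulation

We apply Proposition 4 with two weights. The first makes scenario $s$ contribute exactly $z_s$ to $K$. This is what removes the dependence on $S$.

**Proposition 5.** *Let $r>2k$ and $\alpha=(1-\sqrt{2k/r})^{-1}$. If $(x,z)\in E_r$, then $(\alpha x,z)\in\operatorname{conv}(Q^{[d]})$.*

*Proof.* Let $N:=\{s:u_s>0\}$, $\mathcal F:=\{T\in\mathcal T:T\subset N\}$ and $B:=\{u_N\}$. By Proposition 1, $x$ is $r$-consistent. Let $w_s$ be the indicator function of $[-z_s/u_s,\infty)$. Then

$$W_0=\prod_{s\in N}\Big(1+\frac{z_s}{u_s}\Big)=\prod_{s\in N}\frac1{u_s},\qquad W(u_N)=\prod_{s\in N}\frac{e^{z_s}}{u_s},$$

so we may take $K=k$.

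Suppose that $\mathbb E_{\nu_f}h_j>\alpha x_j$. Then $\xi^s_j>0$ for some $s\in N$, and $x_j>0$ by (1). Put $\theta:=\sqrt{2k/r}$, so that $1+\alpha\theta=(1-\theta)^{-1}$. Each $w_s$ is nondecreasing, so Proposition 2 applies with $\beta=0$. For $t=\theta/x_j$, the left side of (5) is at least

$$-\ln(1-\theta)-\theta>\theta^2/2=k/r .$$

Propositions 4 and 1 give the result. □

In the measure used for the experiments of [16], Proposition 5 says that the relative LP gap of $E_r$ is at most $\sqrt{2k/r}$ when a nonnegative linear objective is minimized over $Q$.

The second weight allows the use of Proposition 3. It also tolerates marginals that are only known to lie in a box.

**Proposition 6.** *Let $x$ be $r$-consistent, and let $L\subset N$. Suppose that $\bar u_s\xi^s\le x$ for $s\in L$, and that $\ell_s\ge1/2$ and $\xi^s\le2x$ for $s\in N\setminus L$. Let $K>0$ satisfy*

$$K\ge|L|+2\sum_{s\in N\setminus L}(1-\ell_s).$$

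*Then $\alpha x$ is consistent for $\alpha=42+40K/r$. If $r\ge25K$, it is also consistent for $\alpha=1+5\sqrt{K/r}$.*

*Proof.* Delete each $s$ with $\bar u_s=0$, together with the sets containing it. No distribution with marginals in $B$ uses these sets. Afterwards, $\mathbb E_{\nu_f}h_j>\alpha x_j$ implies $x_j>0$.

For $s\in L$ let $w_s(y):=e^{-2\bar u_s|y|}$. Its factor in $W_0$ is at least $1/(2\bar u_s)$. For $p\in B$, its factor in $W(p)$ is $4\bar u_s/(4\bar u_s^2-p_s^2)\le4/(3\bar u_s)$. The ratio is at most $8/3<e$.

For $s\notin L$ let $w_s$ be the indicator function of $[0,\infty)$. The corresponding ratio is $1/p_s\le1/\ell_s\le e^{2(1-\ell_s)}$. Hence $W(p)\le e^KW_0$ on $B$. Propositions 2 and 3 apply with $\beta=2x_j$, taking $\rho_s=2\bar u_s$ on $L$ and $\rho_s=0$ elsewhere.

For the first claim let $q:=\lfloor K/r\rfloor+1$, so that $\alpha\ge2+40q$. Suppose that $\mathbb E_{\nu_f}h_j>\alpha x_j$. Sets with $s(T)\notin L$ contribute at most $2x_j$ to this expectation, so those with $s(T)\in L$ contribute at least $40qx_j$. Since $10/\sqrt e>6$, Proposition 3 applies with $t=1/(4x_j)$ and $M=6q$. For the step $qt$, the left side of (5) is at least

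$$\ln\binom{6q}{q}-\frac q2-\frac q4\ge q\Big(\ln6-\frac34\Big)>q>\frac Kr .$$

For the second claim let $\varepsilon:=5\sqrt{K/r}\le1$ and $\theta:=\varepsilon/12$. The number $v:=(1+\varepsilon)\theta e^{-2\theta}$ satisfies $\theta+\varepsilon\theta-4\theta^2\le v\le2\theta$. If $\mathbb E_{\nu_f}h_j>(1+\varepsilon)x_j$, then Proposition 2 with $t=\theta/x_j$ bounds the left side of (5) below by

$$\ln(1+v)-\theta\ge v-\frac{v^2}2-\theta\ge\varepsilon\theta-6\theta^2=\frac{\varepsilon^2}{24}>\frac Kr .$$

Proposition 4 applies in both cases. □

**Corollary 7.** *Let $r\ge1$ and $\alpha=42+80k/r$. If $(x,z)\in E_r$, then $(\alpha x,z)\in\operatorname{conv}(Q^{[d]})$.*

*Proof.* Apply Proposition 6 with $N=[S]$, $\mathcal F=\mathcal T$, $B=\{u\}$, $L=\{s:z_s>1/2\}$ and $K=2k$. Its hypotheses follow from Proposition 1, inequality (1) and $\sum_sz_s\le k$. □

The proofs of Proposition 5 and Corollary 7 use no property of $\mathcal T$ beyond $\sum_sz_s\le k$. Both results therefore hold for unequal scenario probabilities. In that case $Q^D$ is defined by a knapsack constraint, and $k$ is the largest number of scenarios that can be violated together.

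### 2.3. Strength of the Projected Formulation

The projected formulation bounds the marginals only from below. We recover an upper bound on a marginal by spending one row on it.

**Proposition 8.** *If $r>k$, then $\Gamma_P(k,r)\le83r/(r-k)$. If $r\ge52k$, then $\Gamma_P(k,r)\le1+8\sqrt{k/r}$.*

*Proof.* Let $(x,z)\in P_r$ and put $\hat u_s:=\max\{\theta\in[0,1]:\theta\xi^s\le x\}$. By (1), $\hat u_s\ge u_s$. If $\hat u_s<1$, some row $j$ has $\xi^s_j>0$ and $x_j=\hat u_s\xi^s_j$. Every distribution that fits $x$ on this row has marginal at most $\hat u_s$ at $s$.

Now fix $L\subset[S]$ and add these rows, for $s\in L$, to any set $D$ with $|D|\le r-|L|$. Proposition 1 gives a distribution on $\mathcal T$ that fits $x$ on $D$. Its marginals lie in $[u_s,\hat u_s]$ for $s\in L$ and in $[u_s,1]$ otherwise.

For the second claim take $L:=\{s:z_s>1/2\}$, so that $|L|\le2k$. Apply Proposition 6 to this box with $K=2k$ and with $r-2k\ge25K$ rows. It gives the factor

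$$1+5\sqrt{2k/(r-2k)}\le1+8\sqrt{k/r}.$$

For the first claim put $R:=(r+k)/(r-k)$ and $L:=\{s:z_s>2k/(r+k)\}$. Then $|L|<(r+k)/2$, so $r-|L|>(r-k)/2$. Apply Proposition 6 with

$$N=L,\qquad \mathcal F=\{T\cap L:T\in\mathcal T\},\qquad B=\prod_{s\in L}[u_s,\hat u_s],\qquad K=(r+k)/2,$$

and with $r-|L|$ rows. We obtain a distribution on $\mathcal F$ that fits $(42+40R)x$ on $[d]$.

Adding $[S]\setminus L$ to each set gives a distribution on $\mathcal T$. Each added scenario has $u_s\ge1/R$, so $\xi^s\le Rx$ by (1). The new distribution thus fits $(42+41R)x$ on $[d]$, and $42+41R\le83r/(r-k)$. □

## 3. Worst-Case Instances

All the instances below have $0/1$ data and $S\le2k$. Adding scenarios $\xi^s=0$ with $z_s=0$ preserves both $Q$ and the feasibility of the fractional points. The lower bounds therefore hold at every fixed risk level $\delta\le1/2$.

### 3.1. The Extended Formulation

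When $S=k+1$, the family $\mathcal T$ consists of all nonempty sets. For nonempty $U\subset[S]$ let $\mu_U$ be the uniform distribution on the family formed by $U$ and the singletons outside $U$. All its marginals equal $\theta:=1/(S-|U|+1)$. A $0/1$ row supported in $U$ has $\mathbb E_{\mu_U}h_j\le\theta$.

**Proposition 9.** *For all $k$ and $r$, $\Gamma_E(k,r)\ge2k/(9r)$.*

*Proof.* Let $S=k+1$. The claim is trivial if $S<3r/2$. Otherwise $a:=\lceil S/(3r)\rceil$ satisfies $S/3\le ra\le2S/3$. Take as rows the indicator vectors of all $a$-subsets of $[S]$. Each scenario lies in a fraction $a/S$ of these sets, so the average coordinate is at least $a/S$ on $Q$.

Any $r$ rows are supported in a common set $U$ of size $ra$. The distributions $\mu_U$ show that the point with all $x_j$ and $u_s$ equal to $1/(S-ra+1)$ belongs to $E_r$. The gap is therefore at least $a(S-ra)/S\ge2S/(9r)$. □

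The square-root term comes from a local majority rule of the kind used for graph cuts in [2, 14].

**Proposition 10.** *If $1\le r\le k^2/200$, then $\Gamma_E(k,r)\ge1+\frac1{600}\min\{1,\sqrt{k/r}\}$.*

*Proof.* Let $n:=2\lfloor k/3\rfloor$ and $\Delta:=\max\{1,5r/n\}$. Since $k\ge15$, we have $n\ge\max\{10,k/2\}$. It follows that $r\le n^2/50$ and $\Delta\le n/10$.

Take three disjoint sets $N_1,N_2,N_3$ of $n$ scenarios each. For each triple in $N_1\times N_2\times N_3$ create a row equal to one on the triple and zero on the rest of these sets. Add $k-3n/2$ scenarios equal to the all-ones vector, so that $S-k=3n/2$.

A set $T\in\mathcal T$ either contains an all-ones scenario or omits at most $3n/2$ elements of $N_1\cup N_2\cup N_3$. In the second case it misses at most $n^3/8$ triples, by the arithmetic–geometric mean inequality. The average coordinate is thus at least $7/8$ on $Q$.

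Fix a set $D$ of at most $r$ triples. We construct random signs $\sigma$ on $N_1\cup N_2\cup N_3$ that sum to zero on each part and whose law is invariant under $\sigma\mapsto-\sigma$. Then $T:=\{s:\sigma_s=1\}$ belongs to $\mathcal T$. Its marginals are $1/2$ on the three parts and $0$ elsewhere, regardless of $D$. For a triple $j=(a,b,c)$,

$$\mathbb E\,h_j(T)=\frac{7-\kappa_j}{8},\qquad \kappa_j:=\mathbb E[\sigma_a\sigma_b+\sigma_a\sigma_c+\sigma_b\sigma_c].\tag{7}$$

Call a scenario *busy* if it lies in more than $\Delta$ triples of $D$. Each part has fewer than $n/5$ busy scenarios. We mix four distributions.

*The distribution $\mu_0$.* Independently in each part, choose a uniformly random half that contains all its busy scenarios. Give the three halves a common uniform sign $\tau$, and give the other scenarios the sign $-\tau$. The variables $\tau\sigma_s$ are independent across parts. Their mean is $1$ for busy $s$ and lies in $[-1/4,0]$ otherwise. Hence $\kappa_j\ge1/2$ if $j$ has at least two busy elements, and $\kappa_j\ge-1/2$ always.

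*The distribution $\mu_{12}$.* Let $H$ be the bipartite graph of pairs in $N_1\times N_2$ that lie in a triple of $D$. Choose independent uniform perfect matchings of the three parts, and write $s'$ for the mate of $s$. Mates receive opposite signs. In $N_2$ and $N_3$ the signs of different matched pairs are independent and uniform.

Call an edge $ab\in H$ *clean* if neither end is busy and none of $ab'$, $a'b$, $a'b'$ is in $H$. For each matched pair $\{a,a'\}\subset N_1$ put

$$\sigma_a=-\sigma_{a'}:=\operatorname{sign}\Big(\sum_{b:\ ab\text{ clean}}\sigma_b-\sum_{b:\ a'b\text{ clean}}\sigma_b\Big),$$

with ties broken by independent fair coins.

Condition on the matchings. A clean edge is the only edge of $H$ between its two matched pairs. The expression in parentheses is therefore a sum $X$ of $m\le2\Delta$ independent uniform signs. If $ab\in H$ is not clean, then $X$ is independent of $\sigma_b$ and $\mathbb E\sigma_a\sigma_b=0$. If $ab$ is clean, then symmetry, Hölder's inequality and $\mathbb EX^4\le3m^2$ give

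$$\mathbb E\sigma_a\sigma_b=\frac{\mathbb E|X|}{m}\ge\frac{(\mathbb EX^2)^{3/2}}{m(\mathbb EX^4)^{1/2}}\ge\frac1{\sqrt{6\Delta}}.$$

Over the random matchings, an edge with no busy end fails to be clean with probability at most $2\Delta/(n-1)+r/(n-1)^2<1/4$. The signs on $N_3$ are independent of the others. Thus $\kappa_j\ge0$ for all $j\in D$, and $\kappa_j\ge1/(4\sqrt\Delta)$ if neither of the first two elements of $j$ is busy. Define $\mu_{13}$ and $\mu_{23}$ in the same way.

*The mixture.* Put $\eta:=1/(13\sqrt\Delta)$. Use $\mu_0$ with probability $\eta$ and each of the other three distributions with probability $(1-\eta)/3$. A triple of $D$ with at least two busy elements has $\kappa_j\ge\eta/2$. Every other triple of $D$ has two elements that are not busy, so

$$\kappa_j\ge\frac{1-\eta}{12\sqrt\Delta}-\frac\eta2\ge\frac\eta2 .$$

By (7) and Proposition 1, $E_r$ contains a point with $x_j=(7-\eta/2)/8$ for every row. The gap is at least $1+\eta/14$. Since $\Delta\le10\max\{1,r/k\}$ and $182\sqrt{10}<600$, the claim follows. □

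**Corollary 11.** *There are absolute constants $c_1,c_2>0$ such that*

$$c_1\big(\sqrt{k/r}+k/r\big)\le\Gamma_E(k,r)-1\le c_2\big(\sqrt{k/r}+k/r\big).$$

*The upper bound holds for all $k$ and $r$, and the lower bound for $r\le k^2/200$. In particular, for $k^{-1/2}\le\varepsilon\le1$, the least $r$ with $\Gamma_E(k,r)\le1+\varepsilon$ is $\Theta(k/\varepsilon^2)$.*

*Proof.* For the upper bound use Proposition 5 when $r\ge8k$ and Corollary 7 otherwise. For the lower bound use Proposition 9 when $k\ge9r$ and Proposition 10 otherwise. The last claim follows from these bounds, since any $r>k^2/200$ already exceeds $k/(200\varepsilon^2)$. □

### 3.2. Projection and Overlap

The condition $r>k$ in Proposition 8 reflects a real threshold.

**Proposition 12.** *For $1\le r\le k$ there is an instance on which $P_r$ has gap at least $k+1-r$, while $E_1$ has gap $1$.*

*Proof.* Let $S=k+1$, $d=r+1$ and $m:=k+1-r$. Put $\xi^s=e_s$ for $s\le r$, and $\xi^s=e_{r+1}$ for $s$ in the set $U$ of the remaining $m$ scenarios. Then $\operatorname{conv}(Q)=\{x\ge0:\sum_jx_j\ge1\}$.

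Take $x=e_{r+1}/m$ and $u=\mathbf 1_U/m$, so that $\sum_sz_s=k$. A set $D$ of at most $r$ rows omits some row $j$. If $j=r+1$, take $T=U$. Otherwise take $T=U$ with probability $1/m$, and $T=\{j\}$ with the remaining probability. In both cases the distribution fits $x$ on $D$ and has marginals at least $u$. Hence $(x,z)\in P_r$ and the gap is at least $m$.

Now consider any point of $E_1$. By (1), $x_s\ge u_s$ for $s\le r$. Under the distribution for row $r+1$, the set $T$ must meet $U$ whenever it misses $[r]$. Thus $x_{r+1}\ge1-\sum_{s\le r}u_s$, and $\sum_jx_j\ge1$. □

Finally, the sets of rows must overlap heavily. The next result covers partitions into sets of bounded size, as well as the consecutive overlapping pairs suggested in [16].

**Proposition 13.** *For all $k,b\ge1$ there is an instance with the following two properties. If each row shares a set of $\mathcal D$ with at most $b$ other rows, then $E(\mathcal D)$ has gap at least $k/4$. Some family $\mathcal D$ of $d-1$ pairs has $E(\mathcal D)=\operatorname{conv}(Q^{[d]})$.*

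*Proof.* Let $S=k+1$ and fix $A\subset[S]$ with $|A|=\lceil S/2\rceil$. Index the rows by $0,\dots,M$. Row $0$ is the indicator vector of $A$, and every other row is the indicator vector of $[S]\setminus A$. The inequality $x_0+\frac1M\sum_{j\ge1}x_j\ge1$ is valid for $Q$.

Put $\theta:=1/(\lfloor S/2\rfloor+1)\le2/(k+2)$, and set $u=\theta\mathbf 1$ and $x_0=\theta$. For $j\ge1$ set $x_j=1$ if $j$ shares a set of $\mathcal D$ with row $0$, and $x_j=\theta$ otherwise. For sets containing row $0$ use $\mu_A$. For the other sets use $\mu_U$, where $U\supset[S]\setminus A$ and $|U|=|A|$. This shows that $(x,z)\in E(\mathcal D)$. At this point the left side of the valid inequality is at most $2\theta+b/M$, which is at most $4/k$ for large $M$.

For the second property take $\mathcal D=\{\{0,j\}:j\in[M]\}$. Given a point of $E(\mathcal D)$, choose $j\ge1$ with $x_j$ least. The distribution for $\{0,j\}$ then fits $x$ on every row. □

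## 4. Future Work

Two ranges remain undetermined. For $r>k^2/200$ we have no lower bound matching $\Gamma_E(k,r)-1=O(\sqrt{k/r})$. For the projected formulation, Propositions 8 and 12 locate the threshold at $r/k=1$, but they do not give the order of $\Gamma_P(k,r)$ when $r-k=o(k)$. In particular, we do not know whether $\Gamma_P(k,k)$ is bounded.

Our bounds concern strength and do not give an efficient separation algorithm, since evaluating $\lambda_f$ is itself an optimization problem over the feasible scenario sets. It would be useful to know whether the rows chosen in Proposition 4 can be found with a cheaper potential.
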